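# The Computational Price of Independent Randomization in Multi-Agent State Entropy Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the entropy of the state distribution is a standard way to pre-train policies without rewards. For one agent with a known tabular model, the infinite-trials version of this problem is a concave program. Zamboni, Mutti and Restelli (2025) extended the problem to teams and proved that independent policy gradient reaches the global optimum under a hidden convexity assumption. How much of this guarantee can any algorithm retain without that assumption?

We answer the question for agents that observe everything but share no random bits. Our lower bounds use two agents with two actions each, and cover both joint and mixture entropy. For stationary Markovian policies, it is NP-hard to approximate the optimum within any constant factor. For history-dependent policies, with a bounded number of agents and actions and under the Exponential Time Hypothesis, we prove matching upper and lower bounds. In a game of size $n$, coming within a constant $\Delta\ge10$ bits of the optimum takes time $2^{n^{\Theta(2^{-\Delta})}}$, and the best error in quasi-polynomial time is $\log\log n-\log\log\log n\pm O(1)$. Finally, a shared seed as long as the logarithm of the number of reachable states allows two bits of expected error in polynomial time. Any constant error remains NP-hard for seeds of nearly that length.

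## 1 Introduction

State entropy maximization (Hazan et al., 2019) prepares a policy for unknown tasks by spreading its visits over the state space. With a single agent, the objective is hard when it is evaluated on a few trajectories (Mutti et al., 2023). It is easy when it is evaluated on the expected state distribution, which is called the *infinite-trials* objective.

Zamboni et al. (2025) propose a similar picture for teams. They introduce joint and mixture entropy objectives and prove that, over infinite trials, independent policy gradient converges to a global optimum at rate $O(1/k)$. The proof assumes, among other things, that the achievable state distributions form a convex set. They suggest that this holds when directly parametrized policies observe the full state.

Observing the full state is not enough. Consider two robots carrying a table to a junction. They can both turn left or both turn right. If each tosses its own coin, however, they drop the table half of the time. Linear rewards hide this issue, because they always admit a deterministic optimal policy. Entropy exposes it, because it calls for randomization.

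> **Research Questions:**
>
> (**Q1**) Does hidden convexity survive independent randomization?
>
> (**Q2**) If not, how much entropy must an efficient algorithm give up?
>
> (**Q3**) Can some algorithm match that limit?
>
> (**Q4**) How much shared randomness restores tractability?

**Content Outline and Contributions.** Section 3 answers (**Q1**) with a one-step example. Section 4 amplifies the example into two lower bounds (**Q2**). Section 5 gives an algorithm that matches the bound for history-dependent policies up to an additive constant (**Q3**). Section 6 addresses (**Q4**).

The table summarizes the results for explicitly given games with a bounded number of agents and actions. Here $n$ is the input size, $Z$ is the number of reachable states, and $\varepsilon>0$ is any constant. Errors are measured against the best policy in the same class.

| Policies | Time | Worst-case error in bits | Lower bound assumes |
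|---|---|---|---|
| Stationary Markovian | polynomial | at least $(1-\varepsilon)\log Z$ | P ≠ NP |
| History-dependent | quasi-polynomial | $\log\log n-\log\log\log n\pm O(1)$ | ETH |
| With $\lceil\log Z\rceil$ shared bits | polynomial | at most 2 in expectation | – |

Every policy has error at most $\log Z$, so the first row is essentially the worst possible. To our knowledge, these are the first hardness results for the infinite-trials problem.

## 2 Preliminaries

**Notation.** Logarithms are in base 2, $H$ is the Shannon entropy, and $\Lambda(n):=\log n/\log\log n$. The total mass of a non-negative vector $x$ is $|x|$. Jensen's inequality gives, for every distribution $p$,
$$H(p)\le 2\log\sum_z\sqrt{p(z)}.\tag{1}$$

**Interaction Protocol.** A reward-free Markov game has $N$ agents, joint states $\mathcal S=\tilde{\mathcal S}^N$, joint actions $\mathcal A=\prod_i\mathcal A_i$, a transition kernel $P$, an initial distribution $\mu$, and a horizon $T$. We write $A:=\sum_i|\mathcal A_i|$.

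At each step, the agents draw their actions independently given what they observe. In the *Markovian* class $\Pi_{\rm M}$, each agent observes the current joint state. These policies are stationary, as in the convergence result of Zamboni et al. (2025). In the *non-Markovian* class $\Pi_{\rm NM}$, each agent observes all past joint states and joint actions as well.

**Objectives.** For *joint* entropy, let $\mathcal Z=\mathcal S$ and let $\phi_s$ be the point mass at $s$. For *mixture* entropy, let $\mathcal Z=\tilde{\mathcal S}$ and let $\phi_s$ be the empirical distribution of the $N$ local states in $s$. In both cases, the infinite-trials objective is
$$\zeta(\pi):=H(p^\pi),\qquad p^\pi:=\frac1T\sum_{t=1}^T\mathbb E^\pi[\phi_{s_t}].$$
All our results hold for either choice. The $K$-trials objective $\zeta_K$ is the expected entropy of the empirical version of $p^\pi$ over $K$ episodes. By concavity, $\zeta_K\le\zeta$.

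**Complexity Assumptions.** The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses has no deterministic $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001).

## 3 Problem Formulation

> (**Q1**) *Does hidden convexity survive independent randomization?*

**The Planning Problem.** The input is a game given by explicit rational tables, with $T$ in unary. Its length $n\ge16$ bounds $|\mathcal S|$, $|\mathcal A|$, $A$ and $T$. An algorithm has *error* $\Delta$ over a class $\Pi$ if it always returns $\pi\in\Pi$ with $\zeta(\pi)\ge\sup_\Pi\zeta-\Delta$. The policy is returned as a table or circuit that gives its rational action probabilities. Algorithms are deterministic unless stated otherwise.

**Agreement Games.** Our hard instances have two agents, each with actions $\{0,1\}$. The agents always occupy the same local state. Hence joint and mixture entropy coincide, and each agent's local state reveals the joint state.

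Every state is either absorbing or an *agreement state*. In an agreement state, if both agents play the same bit, the game moves according to that bit. Otherwise it moves to an absorbing state $\bot$.

**Lemma 1 (Cost of Randomizing).** *At an agreement state, let $\alpha\ge\beta$ be the probabilities of the two possible agreements, and let $f=1-\alpha-\beta$. Then $\sqrt\alpha+\sqrt\beta\le1$ and $f\ge2\beta$.*

*Proof.* If the agents play 1 with probabilities $p$ and $q$, then $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1$ by Cauchy–Schwarz. Squaring gives $f\ge2\sqrt{\alpha\beta}\ge2\beta$. ∎

We call the bit with probability $\alpha$ the *main bit*, breaking ties arbitrarily.

Now take $T=2$ and one agreement state with two distinct successors. The team can reach either successor surely, but it cannot reach each with probability $1/2$. So the achievable distributions do not form a convex set, even under direct parametrization and full observation.

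## 4 Lower Bounds for Multi-Agent State Entropy Maximization

> (**Q2**) *How much entropy must an efficient algorithm give up?*

The example alone leaves room for a better analysis or a better algorithm. Over Markovian policies, the next theorem excludes even a constant-factor guarantee. The remaining proofs are in Appendix A.

**Theorem 1 (Markovian Policies).** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the following two cases for agreement games with deterministic transitions:*

- *some deterministic $\pi\in\Pi_{\rm M}$ has $\zeta(\pi)\ge(1-\varepsilon)\log|\tilde{\mathcal S}|$;*
- *every $\pi\in\Pi_{\rm M}$ has $\zeta(\pi)\le\varepsilon\log|\tilde{\mathcal S}|$.*

The proof shows that a stationary team on a directed graph can only generate entropy logarithmic in the length of the longest cycle, however it randomizes. That argument uses stationarity. The next bound does not.

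**Theorem 2 (Non-Markovian Policies).** *There are absolute constants $c_0,C_0\ge1$ and a deterministic reduction with the following property. Given a 3-CNF formula with $m$ clauses and an integer $2\le D\le m$, it runs in time $m^{C_0D}$ and outputs an agreement game and an integer $M$ such that:*

- *if the formula is satisfiable, some deterministic $\pi\in\Pi_{\rm M}$ has $\zeta(\pi)\ge\log M-1$;*
- *otherwise, every $\pi\in\Pi_{\rm NM}$ has $\zeta(\pi)\le\log M-\log D+c_0$.*

*In particular, any constant error over $\Pi_{\rm NM}$ is NP-hard.*

The game asks $D$ random questions about the formula. Consistent answers spread the final state uniformly over $M$ points, while inconsistent answers cause overlaps. For an unsatisfiable formula, the covered fraction decays like $1/D$, as the survival probability of a critical branching process does.

**Remark 1.** Theorem 1 also holds for $\zeta_K$ for every $K$, because the good policy has a deterministic trajectory. Theorem 2 and Theorem 3 below hold for $\zeta_K$, up to one more bit, whenever $K\ge|\mathcal Z|$. This follows from inequality (6) in Appendix A.5.

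## 5 An Algorithm that Matches the Lower Bound

> (**Q3**) *Can some algorithm match that limit?*

The gap $\log D$ in Theorem 2 is the right one.

**Theorem 3 (Upper Bound).** *Given any game and any integer $1\le D\le\Lambda(n)$, a deterministic algorithm achieves error $\log D+9$ over $\Pi_{\rm NM}$ in time $2^{O(A\,n^{7/D})}$. The returned policy has a description of polynomial size.*

The algorithm encodes policies as walks in an auxiliary graph, whose edges contribute pieces of $p^\pi$. It then searches for a walk with the recursive greedy scheme of Chekuri and Pál (2005). The usual analysis of that scheme guarantees a $1/D$ fraction of the optimum, which would lose almost all the entropy. We obtain an additive guarantee by running it on a quadratic surrogate.

**Definition 1 (Labelled Surrogate).** Let $\mathcal K$ be the set of powers of two in $[1,n]$. For non-negative vectors $x,y$ on $\mathcal Z\times\mathcal K$, define
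$$\ell_0(x):=\sum_{z,k}x(z,k)\log k,\qquad\langle x,y\rangle:=\sum_{z,k,k'}x(z,k)\,y(z,k')\min(k,k').$$
We write $\bar x$ for the marginal of $x$ on $\mathcal Z$.

A label $k$ claims that $z$ has probability about $1/k$. Thus $\ell_0$ is the claimed entropy, and the quadratic form penalizes false claims.

**Lemma 2 (Surrogate Bound).** *Every distribution $x$ on $\mathcal Z\times\mathcal K$ satisfies $H(\bar x)\ge\ell_0(x)-\log\langle x,x\rangle-\log e$.*

Appendix A.3 constructs the auxiliary graph. Each edge offers a set of labelled vectors. A walk selects one vector on each edge it traverses, and its *output* is their sum. Set $r:=\lceil n^{4/D}\rceil$ and $R:=2D+1$. For a linear functional $\ell$, let
$$\mathrm{score}_j^\ell(g):=\ell(g)-\frac{\langle g,g\rangle}{R}+\frac{2j+1}{R}\,|g|.$$

> **Algorithm: Greedy$(j,v,v',\ell)$.** It returns a walk of length $r^j$ from $v$ to $v'$, or fails.
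>
> 1. If $j=0$, return an edge from $v$ to $v'$ and an offered vector that together maximize $\ell$. Fail if there is no such edge.
> 2. For each vertex sequence $v=v_0,v_1,\dots,v_r=v'$, and for $i=1,\dots,r$ in order, let $g_i$ be the output of Greedy$(j-1,v_{i-1},v_i,\ell_i)$, where $\ell_i(y):=\ell(y)-\frac2R\langle y,g_1+\dots+g_{i-1}\rangle$.
> 3. Among the sequences on which no call fails, return the concatenated walk with the largest $\mathrm{score}_j^\ell(g_1+\dots+g_r)$. Fail if there is none.

Theorems 2 and 3 together determine the trade-off between time and error.

**Theorem 4 (Time–Error Trade-off).** *Assume ETH. Consider planning over $\Pi_{\rm NM}$ in games with $A\le A_0$, for any fixed $A_0\ge4$. There are absolute constants $c,C>0$ such that:*

*(i) For each fixed $\Delta\ge10$, error $\Delta$ is achievable in time $2^{O(n^{C2^{-\Delta}})}$, but not in time $2^{O(n^{c2^{-\Delta}})}$.*

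*(ii) For each fixed $\kappa\ge8$, in time $2^{O(\log^\kappa n)}$, error $\log(\Lambda(n)/\kappa)+C$ is achievable for all large $n$, but error $\log(\Lambda(n)/\kappa)-C$ is not.*

**Remark 2.** For a single agent, memory beyond a clock adds nothing to the infinite-trials objective. For a team, past randomness can correlate present actions. Since $\Pi_{\rm M}\subseteq\Pi_{\rm NM}$, Theorem 3 also competes with the best Markovian policy, despite Theorem 1, by returning a policy with memory.

**Limitations.** These are worst-case planning results, and the algorithm is not meant for practical use. It is quasi-polynomial only when $A$ is at most polylogarithmic. The hard games punish every disagreement, so the agents cannot build a shared coin from harmless actions.

## 6 The Role of Shared Randomness

> (**Q4**) *How much shared randomness restores tractability?*

A *$b$-seeded policy* uses $b$ uniform shared bits, drawn at the start of each episode, to select a policy in $\Pi_{\rm NM}$. Its distribution $p^\pi$ is averaged over the seed. Let $Z$ be the number of points of $\mathcal Z$ that some policy reaches with positive probability, and let $b$ be part of the input.

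**Proposition 5 (Seed Length).** *Over $b$-seeded policies:*

*(i) If $b\ge\log Z$, a randomized polynomial-time algorithm has expected error at most 2.*

*(ii) For all fixed $\Delta,\varepsilon>0$, error $\Delta$ is NP-hard, even on instances with two agents, binary actions, and $b\ge(1-\varepsilon)\log Z$.*

Part (i) is a standard sampling argument. Part (ii) shows that its seed length is optimal to first order.

## 7 Related Works

**Convex Markov Games.** Gemp et al. (2024) introduced the model. Zamboni et al. (2025) adapt the single-agent analysis of Zhang et al. (2020), and we do not dispute their convergence theorem under its assumptions. Barakat et al. (2026) prove that policy gradient finds approximate Nash equilibria in common-interest games. Our results limit any upgrade of such guarantees to approximate team optimality.

**Hardness of Entropy Objectives.** Mutti et al. (2023) prove hardness for finite-trials convex RL. Akshay et al. (2026) and Krishna et al. (2026) prove that entropy *minimization* is hard to approximate within some fixed additive constant. Those problems are already hard for one agent, whereas ours is hard only because the agents randomize independently.

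Independence also makes multiple-access capacity NP-hard at inverse-polynomial precision (Leditzky et al., 2020). It likewise makes team reachability against an adversary NP-hard (Brice et al., 2026).

**Approximation Algorithms.** The chain of disjoint-paths instances in Theorem 1 comes from the longest-cycle reduction of Björklund et al. (2004). We add the entropy bound for randomized teams.

Theorem 2 follows the recursive composition and branching-process idea of Halperin and Krauthgamer (2003), refined by Grandoni et al. (2019). We make our construction deterministic by recycling randomness through expanders, as in Impagliazzo et al. (1994).

Recursive greedy and its depth reduction are due to Chekuri and Pál (2005), and Ghuge and Nagarajan (2018) extend them to trees. Bamas et al. (2025) round dynamic programs under packing constraints, and Cygan et al. (2018) study time–approximation trade-offs in network design. Those guarantees are multiplicative. The labelled surrogate is what gives a tight additive bound on entropy here.

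## 8 Conclusions and Perspectives

Infinite-trials state entropy maximization is hard for two fully informed agents that randomize independently. Unless P = NP, no efficient method has a constant-factor guarantee over stationary policies. With memory and a bounded number of agents and actions, we determined the attainable error under ETH up to an additive constant, for quasi-polynomial and subexponential time budgets.

Two questions remain open. One is the best error over $\Pi_{\rm NM}$ in strictly polynomial time. The other concerns policies that see only the state and the clock, to which Theorem 2 applies but Theorem 3 does not.

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

**The graph.** Take a digraph $G$ with distinct vertices $x_1,y_1,x_2,y_2$. Deciding whether it has vertex-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ is NP-complete (Fortune et al., 1980).

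Delete the arcs leaving $y_1$ and $y_2$, and replace the arcs leaving each other vertex by a binary out-tree. This preserves the answer. Let $m$ be the resulting number of vertices, which we may enlarge by adding isolated vertices.

Take $k$ copies of this graph. Add the arcs $y_1^j\to x_1^{j+1}$ and $y_2^{j+1}\to x_2^j$ for $j<k$, together with $y_1^k\to x_2^k$ and $y_2^1\to x_1^1$. Add a vertex $\bot$. Finally, add arcs into $\bot$ until every vertex, including $\bot$, has exactly two outgoing arcs, labelled 0 and 1.

If the disjoint paths exist, their copies form a simple cycle through $x_1^1$ of length $L\ge4k$. Conversely, a simple cycle that meets copies $j-1$ and $j+1$ must cross copy $j$ from $x_1^j$ to $y_1^j$ and, disjointly, from $x_2^j$ to $y_2^j$. So if the paths do not exist, every simple cycle has at most $2m$ vertices.

**The game.** The $S=km+1$ vertices are agreement states, and an agreed bit selects the corresponding arc. The game starts at $x_1^1$ and has horizon $T=S^2$.

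If the paths exist, following the long cycle gives each state probability at most $\lceil T/L\rceil/T\le2/L\le1/k$. Hence $\zeta\ge\log k$.

**Epochs.** Suppose that the paths do not exist. Fix $\pi\in\Pi_{\rm M}$ and let the chain run forever. An *epoch* follows main arcs until the agents either disagree or *switch*, meaning that they agree on the other arc. A switch starts a new epoch at the head of that arc. No epoch follows a disagreement or an infinite epoch.

Let $V_j$ be the first vertex of epoch $j$, or $\dagger$ if there is no such epoch. Then $(V_j)$ is a Markov chain and $V_1$ is fixed. By Lemma 1, an epoch is at least twice as likely to end in a disagreement as in a switch. Thus $\Pr[V_j\ne\dagger]\le3^{1-j}$, and the expected number of epochs is at most $3/2$.

From any vertex $v$, the main arcs trace a simple *tail* $u_1,\dots,u_l$, followed by a cycle of at most $2m$ vertices. Put $w_i=\alpha_{u_1}\cdots\alpha_{u_{i-1}}$. The epoch ends with a switch at $u_i$ with probability $w_i\beta_{u_i}$. Lemma 1 gives
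$$\sum_{i\le l}\sqrt{w_i\beta_{u_i}}\le\sum_{i\le l}\big(\sqrt{w_i}-\sqrt{w_{i+1}}\big)\le1.$$
There are at most $2m+1$ other outcomes, namely a switch at a cycle vertex or no switch at all. By (1),
$$H(V_{j+1}\mid V_j=v)\le2\log\big(1+\sqrt{2m+1}\big)\le\log(8m).$$
The chain rule then gives $H(V_1,\dots,V_T)\le\frac32\log(8m)$.

**The entropy bound.** Let $t$ be uniform on $\{1,\dots,T\}$, so that $\zeta(\pi)=H(s_t)$. Let $J$ be the index of the last epoch begun by time $t$. Gibbs' inequality against the distribution $2^{-j}$ gives $H(J)\le\mathbb EJ\le3/2$.

Let $Y$ record whether time $t$ falls in a tail, in a cycle, or after a disagreement. Each epoch spends at most $S$ steps in its tail, so the first case has probability at most $3/(2S)$. In the other two cases, $(V_J,Y)$ leaves at most $2m$ possibilities for $s_t$. Therefore
$$\zeta(\pi)\le\tfrac32\log(8m)+\tfrac32+\log3+\log(2m)+\tfrac{3\log S}{2S}\le\tfrac52\log m+10.$$

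Take $k=m^{\lceil3/\varepsilon\rceil}$. For large $m$, we have $\log k\ge(1-\varepsilon)\log S$ and $\frac52\log m+10\le\varepsilon\log S$. ∎

### A.2 Proof of Theorem 2

We use two known results.

*Gap 3-SAT* (the PCP theorem; see Håstad, 2001). There are $\gamma\in(0,1)$ and a polynomial-time reduction from 3-SAT to formulas with exactly three distinct variables per clause. Satisfiable formulas remain satisfiable. For unsatisfiable formulas, every assignment violates at least a $\gamma$ fraction of the new clauses.

*Expanders.* For every finite set $\Omega$ and every $D\ge2$, one can construct in time polynomial in $|\Omega|$ and $D$ a multiset $E$ of at most $D^{O(1)}|\Omega|$ pairs in $\Omega^2$ with two properties. For uniform $e=(e_0,e_1)\in E$, each coordinate is uniform on $\Omega$. Moreover, all $B,B'\subseteq\Omega$ of density $q$ satisfy
$$\Pr[e_0\in B,\ e_1\in B']\ge q^2-q/D.\tag{2}$$
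To obtain $E$, take an $O(\log D)$-th power of a constant-degree spectral expander on $\Omega$ (Alon, 2021) and apply the expander mixing lemma. For bounded $|\Omega|$, take all pairs.

**Sites and answers.** Apply the gap reduction and discard unused variables. A *site* $u$ is either a variable, of side $\chi(u)=0$, or a clause, of side $\chi(u)=1$. Let $I$ be the set of *incidences* $i=(i_0,i_1)$, where variable $i_0$ occurs in clause $i_1$.

An *answer* at a variable is a truth value. An answer at a clause is a satisfying assignment of its three variables. For each site, fix a surjection from $\{0,1\}^3$ onto its answers.

In one *round*, the environment draws a uniform incidence and a uniform side, and reveals only the resulting site. Three agreement steps then spell out an answer.

**Terminal states.** Let $\Omega_0$ be a singleton. Define $\Omega_j=I\times\{0,1\}\times E_j$, where $E_j$ is the multiset above for $\Omega_{j-1}$, with copies distinguished.

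To each transcript $\rho$ of $j$ rounds we attach a distribution $\nu_\rho$ on $\Omega_j$. For $j=0$, it is the point mass. Otherwise, suppose that $\rho$ starts with site $u$ and answer $\xi$, and continues with $\rho'$. Then $\nu_\rho$ is the law of $(i,b,e)$ generated as follows:

1. Draw $i$ uniformly among the incidences containing $u$.
2. Set $b=\xi(i_0)\oplus\chi(u)$.
3. Draw $\omega\sim\nu_{\rho'}$, and draw $e\in E_j$ uniformly subject to $e_{\chi(u)}=\omega$.

**The game.** The game plays $D$ rounds, with its state recording all sites and agreed bits so far. It then moves to an absorbing state drawn from $\nu_\rho$. Each reachable non-absorbing state is reached by exactly one history. The game can be constructed in time $m^{O(D)}$.

Let $M=|\Omega_D|$, so that $M\ge6^D\ge D^2$. Let $X\in\Omega_D\cup\{\bot\}$ be the state after $3D$ steps.

With $S=|\tilde{\mathcal S}|$, set $T=3D\lceil\log S\rceil$. Then $p^\pi$ is a mixture of the law of $X$ and another distribution, the latter with weight at most $1/\log S$. Hence
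$$H(X)-1\le\zeta(\pi)\le H(X)+2.\tag{3}$$

**Satisfiable case.** Let both agents answer according to a satisfying assignment $\xi^*$. We show by induction that $j$ rounds produce the uniform distribution on $\Omega_j$.

The point $\omega$ is uniform and independent of $(u,i)$, and therefore so is $e$. The pair $(i,\chi(u))$ is uniform on $I\times\{0,1\}$. Since $b=\xi^*(i_0)\oplus\chi(u)$, the pair $(i,b)$ is uniform too. Thus $H(X)=\log M$.

**Unsatisfiable case, pure strategies.** A *pure strategy* assigns to each non-absorbing state one bit, which both agents play. Let $q_j$ be the largest density in $\Omega_j$ of the support produced by a pure $j$-round strategy. Then $q_0=1$.

Fix such a strategy and write $q=q_{j-1}$. Let $\xi_u$ be its first-round answer at site $u$. The support of its continuation after $u$ lies in a set $B_u\subseteq\Omega_{j-1}$ of density exactly $q$. A point $(i,b,e)$ can be produced only if, for some side $\chi$,
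$$b=\xi_{i_\chi}(i_0)\oplus\chi\qquad\text{and}\qquad e_\chi\in B_{i_\chi}.$$

Fix $i$, and consider the density of such pairs $(b,e)$.

- If the two answers agree on $i_0$, the two sides use different values of $b$. The density is then $q$.
- If they disagree, both sides use the same $b$. The density is then $q-\frac12\Pr[e_0\in B_{i_0},\,e_1\in B_{i_1}]$. By (2), this is at most $q-q^2/4$ when $q\ge2/D$.

The answers at the variables form an assignment, so at least a $\gamma/3$ fraction of the incidences disagree. Hence $q_j\le q_{j-1}$ always. Whenever $q_{j-1}\ge2/D$, we also have
$$q_j\le q_{j-1}-\frac{\gamma}{12}q_{j-1}^2,\qquad\text{and so}\qquad\frac1{q_j}\ge\frac1{q_{j-1}}+\frac\gamma{12}.$$
Either some $q_j$ falls below $2/D$, or this recursion holds $D$ times. In both cases, $q_D\le12/(\gamma D)$.

**Unsatisfiable case, arbitrary policies.** Fix $\pi\in\Pi_{\rm NM}$. Its main bits define a pure strategy, whose support $B$ has at most $Q:=12M/(\gamma D)$ points. Note that $M\le Q^2$.

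Let $f=\Pr[X=\bot]$ and $g=\Pr[X\in\Omega_D\setminus B]$. The second event requires at least one agreement on a non-main bit. Summing Lemma 1 over histories gives $g\le f/2$. Therefore
$$H(X)\le\log3+(1-f-g)\log Q+2g\log Q\le\log(3Q).\tag{4}$$
By (3), the theorem holds with $c_0=2+\log(36/\gamma)$. ∎

### A.3 Proofs of Lemma 2 and Theorem 3

**Proof of Lemma 2.** Draw $(z,k)\sim x$, and put $U=\sum_{k'\ge k}x(z,k')$. Then $\mathbb E[kU]\le\langle x,x\rangle$, so Jensen's inequality gives $\mathbb E\log(kU)\le\log\langle x,x\rangle$.

Given $z$, the expectation of $\log(\bar x(z)/U)$ is a right-endpoint Riemann sum of the decreasing function $\log(1/u)$ on $(0,1]$. It is therefore at most the integral, $\log e$. Adding the two bounds gives
$$\ell_0(x)-H(\bar x)=\mathbb E\log\big(k\bar x(z)\big)\le\log\langle x,x\rangle+\log e.\qquad∎$$

We now prove Theorem 3. Set $W=n^5$, and let $\lfloor\cdot\rfloor_W$ denote rounding down to a multiple of $1/W$.

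**Step 1: Plans.** A *plan* is a forest whose nodes are histories. Each node has a *type* $(t,s,w)$, consisting of its time, its last state, and a weight. There is one root of type $(1,s,\lfloor\mu(s)\rfloor_W)$ for each $s$.

- A node with $w\ge1/n$ is *heavy*. It carries a product distribution $\sigma$ on $\mathcal A$ whose per-agent probabilities are multiples of $1/W$. If $t<T$, it has one child of type $(t+1,s',\lfloor w\sigma(a)P(s'|s,a)\rfloor_W)$ for each pair $(a,s')$. Its contribution is $x=\frac wT\phi_s$.
- A node with $w<1/n$ is *light* and has no children. It carries an arbitrary non-Markovian policy $\eta$ for steps $t,\dots,T$. Its contribution is $x=\frac wT\sum_{t'=t}^T\mathbb E^\eta[\phi_{s_{t'}}\mid s_t=s]$.

Each node also chooses labels $k(z)\in\mathcal K$ subject to $k(z)x(z)\le1$. Its *output* $y$ places mass $x(z)$ on $(z,k(z))$, so that
$$\langle y,y\rangle\le|y|.\tag{5}$$
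The label constraint holds automatically at light nodes. The output $g$ of a plan is the sum of the outputs of its nodes.

A plan defines a policy $\pi\in\Pi_{\rm NM}$, which plays $\sigma$ at heavy nodes and follows $\eta$ from a light node onwards. Each weight is at most the probability of its history under $\pi$. Hence $\bar g\le p^\pi$ coordinatewise.

There are at most $n$ heavy nodes at each time, so a plan has at most $n+n^3(T-1)\le n^4$ nodes. Each rounding loses at most $1/W$. For every $t$, the heavy nodes at time $t$ and the light nodes at times up to $t$ therefore have total weight at least $1-1/n$. Averaging over $t$ gives $1-1/n\le|g|\le1$.

**Step 2: A good plan exists.** Call a vector $o\ge0$ *spread* if $\langle o,y\rangle\le|y|$ for all $y\ge0$. We claim that for every $\pi^*\in\Pi_{\rm NM}$, some plan has a spread output $o$ with $\ell_0(o)\ge\zeta(\pi^*)-4$.

Round each action distribution of $\pi^*$ to the grid, changing each probability by at most $1/W$. Call the result $\pi'$, and put $p=p^{\pi'}$. The two trajectory laws differ by at most $TA/W\le1/n$ in total variation. Apply Fano's inequality to a maximal coupling, writing $h$ for the binary entropy. This gives
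$$\zeta(\pi^*)-H(p)\le h(1/n)+(\log n)/n<1.$$

Build the plan that follows $\pi'$ everywhere. At every node, label $z$ by the largest $k^*(z)\in\mathcal K$ with $k^*(z)p(z)\le1$. Since $\bar o\le p$, these labels are allowed, and
$$\langle o,y\rangle\le\sum_z\bar y(z)\,\bar o(z)k^*(z)\le|y|.$$

Maximality gives $2k^*(z)(p(z)+1/n)>1$. By Jensen's inequality and $|\mathcal Z|\le n$,
$$\sum_zp(z)\log k^*(z)\ge H(p)-1-\sum_{z:\,p(z)>0}p(z)\log\frac{p(z)+1/n}{p(z)}\ge H(p)-2.$$
Replacing $p$ by $\bar o$ on the left loses at most $(\log n)/n<1$. This proves the claim.

**Step 3: Plans as walks.** Explore a plan depth first, keeping a list of the types of the pending nodes. Start with the roots, sorted by nondecreasing weight. A move removes the first entry. If that entry is heavy, the move also chooses $\sigma$ and prepends its children, again sorted by nondecreasing weight. Ties follow a fixed order.

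The auxiliary graph has the reachable lists as vertices and the moves as edges. An edge offers all possible outputs of the removed node. The empty list has a loop with output zero. Since $r^D\ge n^4$, plans correspond to walks of length $r^D$ from the initial list to the empty list.

To count the vertices, split a list into blocks of siblings. Apart from the block of roots, let the parents of these blocks be $u_1,\dots,u_j$, from back to front. Then $u_{i+1}$ lies in the subtree of an already removed child of $u_i$. That child has a pending sibling of at least the same weight, so its weight is at most half that of $u_i$.

All the $u_i$ are heavy, and hence $j\le1+\log n$. A block is determined by its parent's type, its parent's $\sigma$, and its length. The graph therefore has $V=n^{O(A\log n)}$ vertices and edges.

Any linear functional $\ell$ can be maximized over the vectors offered by an edge in polynomial time. At a heavy node, choose the best allowed label for each $z$. At a light node, choose the labels in the same way, and then run backward induction over joint actions with reward $\sum_z\phi_s(z)\max_k\ell(z,k)$. The resulting policy is deterministic, so the agents can execute it independently.

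**Step 4: The greedy guarantee.** Suppose that some walk of length $r^j$ from $v$ to $v'$ has a spread output $o$. We claim that, for every linear $\ell$, Greedy$(j,v,v',\ell)$ succeeds and its output $g$ satisfies $\mathrm{score}_j^\ell(g)\ge\ell(o)$.

For $j=0$, this follows from $\ell(g)\ge\ell(o)$ and (5).

For $j\ge1$, cut the walk into $r$ equal parts with outputs $o_1,\dots,o_r$. Each $o_i$ is spread, since $o_i\le o$. Consider the iteration that tries these cut points, and put $g=\sum_ig_i$. Expanding the quadratic form and applying the induction hypothesis gives
$$\mathrm{score}_{j-1}^\ell(g)=\sum_i\mathrm{score}_{j-1}^{\ell_i}(g_i)\ge\sum_i\ell_i(o_i)\ge\ell(o)-\frac2R\langle o,g\rangle\ge\ell(o)-\frac2R|g|.$$
Thus $\mathrm{score}_j^\ell(g)\ge\ell(o)$, and the returned walk scores at least as much.

**Step 5: Error and running time.** Run Greedy with depth $D$ and functional $\ell_0$, from the initial list to the empty list. Let $g$ be its output and $\pi$ the resulting policy. By Steps 2 and 4 and $|g|\le1$, every $\pi^*\in\Pi_{\rm NM}$ satisfies
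$$\ell_0(g)-\langle g,g\rangle/R\ge\zeta(\pi^*)-5.$$

Complete $g$ to a distribution with marginal $p^\pi$ by giving the missing mass the label 1. This leaves $\ell_0$ unchanged and increases the quadratic form by at most 1. Lemma 2 and the inequality $\log u\le\log R+u/R$ now give
$$\zeta(\pi)\ge\ell_0(g)-\frac{\langle g,g\rangle+1}R-\log R-\log e\ge\zeta(\pi^*)-\log D-9,$$
where we used $3\le R\le3D$.

The recursion makes at most $(rV^r)^D$ base calls. Each functional involves at most $r^D\le n^5$ node outputs, so all numbers are rationals of polynomial length. The logarithm of the running time is thus $O(ArD\log^2n)$. Since $D\le\Lambda(n)$, we have $D\le\log n\le n^{1/D}$, and this bound is $O(An^{7/D})$.

The returned plan has at most $n^4$ nodes, each carrying data of polynomial size. ∎

### A.4 Proof of Theorem 4

**Upper bounds.** Apply Theorem 3 with $D=\lfloor2^{\Delta-9}\rfloor$ for (i), and with $D=\lceil7\Lambda(n)/\kappa\rceil$ for (ii). Both choices are at most $\Lambda(n)$ for large $n$, and the finitely many smaller inputs can be tabulated. In case (ii), $n^{7/D}\le\log^\kappa n$.

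**Lower bounds.** In the games of Theorem 2, each non-absorbing state has at most one history. So $\zeta(\pi)$ can be evaluated to within $1/4$ in time polynomial in the sizes of the game and the policy. An algorithm with error at most $\log D-c_0-2$ therefore decides satisfiability. Recall that $n\le m^{C_0D}$.

For (i), take $D=\lceil2^{\Delta+c_0+2}\rceil$ and $c=2^{-c_0-4}/C_0$. Then $n^{c2^{-\Delta}}\le\sqrt m$, so such an algorithm would contradict ETH.

For (ii), take $D=\lceil m^{1/(2\kappa)}\rceil$, so that $n\ge6^D\to\infty$. The reduction takes time $2^{o(m)}$, and $\log^\kappa n\le(C_0D\log m)^\kappa=o(m)$. Since $\Lambda$ is increasing,
$$\Lambda(n)\le\frac{C_0D\log m}{\log D}\le2\kappa C_0D.$$
If $C\ge\log(2C_0)+c_0+2$, error $\log(\Lambda(n)/\kappa)-C$ is at most $\log D-c_0-2$. This again contradicts ETH. ∎

### A.5 Proof of Proposition 5

**(i)** Let one controller choose the joint actions. Its time-indexed occupancy measures form a polytope of polynomial description, on which the objective is concave. In polynomial time, we can therefore find a time-dependent randomized policy whose distribution $p$ has entropy within one bit of the controller's optimum. That optimum is at least the value of every seeded policy.

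Sample one joint action from this policy, independently for each time and state. This gives a deterministic policy whose induced distribution has mean $p$. Repeat the sampling $k=2^{\lceil\log Z\rceil}\le2^b$ times, and let the seed choose among the results.

The average distribution $\hat p$ satisfies $\mathbb E[\hat p(z)^2]\le p(z)^2+p(z)/k$. By Jensen's inequality,
$$H(p)-\mathbb EH(\hat p)=\mathbb E\,\mathrm{KL}(\hat p\,\|\,p)\le\log\sum_{z:\,p(z)>0}\frac{\mathbb E[\hat p(z)^2]}{p(z)}\le\log\Big(1+\frac Zk\Big).\tag{6}$$
The right-hand side is at most 1, so the expected error is at most 2. The same computation applies to the average of any $k$ independent random distributions with mean $p$, as used in Remark 1.

**(ii)** Take the game of Theorem 2, with constant $D$ and $S$ local states, and put $b=\lceil\varepsilon^{-1}\log(S+1)\rceil$. Prepend $b$ agreement steps, and let each word in $\{0,1\}^b$ lead to its own copy of the game.

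The new game has $2^b(S+1)$ local states. It therefore has polynomial size, and $b\ge(1-\varepsilon)\log Z$. Set its horizon to $(b+3D)\lceil\log(2^b(S+1))\rceil$, so that (3) still holds for the absorbed state $X$.

If the formula is satisfiable, the agents spell out the seed and then play as before. This gives $H(X)=b+\log M$.

Otherwise, fix the seed, and let $Y$ be the word spelled out, or $\bot$ after a disagreement. Applying Lemma 1 along the binary tree shows that the square roots of the word probabilities sum to at most 1. By (1), $H(Y)\le2$. Given the seed and the word, bound (4) applies. Hence
$$H(X)\le b+2+\log M-\log D+\log(36/\gamma).$$

The gap in $\zeta$ exceeds $\Delta+1$ for a large enough constant $D$. There are only polynomially many seeds, so a returned policy can be evaluated as in Appendix A.4. ∎
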